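# Reconstructing the phonon transmission coefficient together with the substrate spectrum at a specular interface

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a thermoreflectance experiment a laser heats a thin metal film, which cools by sending phonons into a substrate. The film temperature depends on the transmission coefficient of the interface, and also on the speeds and relaxation times of the substrate phonons. The same signal is used to infer both, and it has been unclear whether it can tell them apart.

We prove that it can, for a film in local equilibrium on a homogeneous isotropic half-space. The substrate obeys the linearized phonon transport equation in the relaxation time approximation, and the interface reflects specularly and is not perfectly insulating. We assume that speeds are bounded above and away from zero, and that relaxation times are bounded away from zero. The data is the film temperature produced by one Gaussian laser spot, recorded on any open patch for any short time from the start of heating. It determines the distribution of heat capacity over speed and relaxation time, and the mean transmission coefficient at each speed and relaxation time. No material parameter has to be known. We also show that least squares is consistent on compact classes of spectra, and that stability is in general no better than logarithmic.

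## 1. Introduction

Heat in a dielectric crystal is carried by phonons, whose speeds and lifetimes vary widely with frequency. At an interface each phonon is transmitted with a probability that also depends on frequency. A kinetic description of heat flow therefore needs two spectral inputs, one for the bulk and one for the interface. Neither is measured directly. In the laboratory one coats the crystal with a metal film, heats the film with a laser, and records its temperature.

This experiment has been read in two ways. Minnich et al. [14] use it to measure phonon mean free paths in the substrate. Hua, Chen, Ravichandran and Minnich [9] take the substrate from first-principles calculations and use it to measure the transmission coefficient. The two effects interfere [17]. It is argued in [9] that the apparently correct conductivity measured for silicon results from a cancellation between them. In recent simulations [10], changing only the transmission coefficient moves the apparent conductivity of silicon from about 93 to 360 W/(m K).

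One is led to ask whether the signal determines the interface and the bulk at the same time. Forghani and Hadjiconstantinou reconstructed relaxation times numerically behind an unknown interface [6]. In [7] they give numerical evidence of uniqueness without an interface, and leave uniqueness with an unknown interface for future study.

Gamba, Li and Nair [8] formulated the experiment of [9] as an inverse problem for the phonon transport equation. They treated it by stochastic gradient descent and left uniqueness and stability open. Li and Sun [12] proved uniqueness of the reflection coefficient when the bulk coefficients are known, using a family of sources that concentrate in frequency and direction. Chen, Gamba, Li and Wang [4] reconstruct the relaxation time numerically when the boundary condition is known. We know of no uniqueness theorem in which both the interface and the bulk are unknown.

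In this article we prove such a theorem, with a source and a detector that have no spectral or angular resolution. The film is described by one temperature. The substrate is a homogeneous isotropic half-space governed by the linearized equation of [8], and the interface reflects specularly and transmits some heat. We assume that speeds are bounded above and away from zero, and that relaxation times are bounded away from zero. Theorem 4.1 then identifies exactly what a single temperature record contains:

- the heat capacity and lateral conductance of the film;
- the joint distribution of speed and relaxation time in the substrate, weighted by heat capacity;
- the mean transmission coefficient of the phonons with each speed and relaxation time.

There may be several branches, and the coefficients need only be measurable. Neither scattering nor transmission is assumed small.

The proof studies the ratio of heat flux to film temperature, at Laplace variable $s$ and lateral wave number $1/\delta$. This ratio is analytic at $\delta=0$. Beyond the first order, new moments of the unknown spectra enter its Taylor series only at even orders. Each new pair of moments thus meets two equations, and these separate the interface from the bulk. The first two orders do not supply all the numbers needed to start this recursion. We find the missing ones by continuing the data to negative $\delta$ and letting $s\to\infty$. The limit is a resolvent of an operator with positive kernel, from which they can be read off.

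We should point out that our geometry differs from that of [8]. There the metal is kinetic, the problem is plane-symmetric, and phonons that enter the substrate do not return. We simplify the metal and keep the response of the substrate, which is the source of the spectral sensitivity according to [9]. We also keep the lateral variable, without which the result is false. Kinetic films and diffuse reflection are not covered. Speeds that tend to zero are covered only when the substrate is known and its speed is injective (Theorem 5.1).

For radiative transfer, uniqueness is usually obtained from the singularities of the albedo operator [5], and isotropic sources with angularly averaged measurements are treated in [2, 3]; see the review [1]. The main unknowns there are functions of position. Ours depend on a variable that both the source and the detector average out. We borrow three ideas from elsewhere. The reduction of a half-space problem to a one-dimensional integral equation is classical for the searchlight problem [15]. Solving recursively for the terms of a boundary symbol is familiar from the Calderón problem [11]. Our instability example is in the spirit of [13].

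Section 2 describes the model and the measurement. In Section 3 we solve the forward problem and reduce the data to a thermal admittance. Section 4 proves uniqueness and draws a consequence for least squares. Section 5 gives three examples: an explicit inversion formula, a failure of uniqueness under plane-symmetric heating, and an instability result. An elementary inequality is proved in Appendix A.

## 2. The model and the setup of the inverse problem

### 2.1. Phonon transport equation and the interface

The substrate occupies $x=(y,z)\in\mathbb R^2\times(0,\infty)$. A phonon has a direction $\mathbf n=(\mathbf n',\mu)\in\mathbb S^2$, with mirror image $\mathbf n^*=(\mathbf n',-\mu)$, and a label $\omega$ in a Borel set $\Omega\subset\mathbb R$. For one branch $\omega$ is the frequency. Several branches can be placed side by side in $\Omega$. The speed $v(\omega)$ and the relaxation time $\tau(\omega)$ are Borel functions with values in $(0,\infty)$.

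Linearizing around room temperature as in [8] gives
$$\partial_tg+v\,\mathbf n\cdot\nabla_xg=(g^*T-g)/\tau,$$
where $g^*(\omega)$ is the spectral heat capacity. We put $g=g^*u$ and $dC=g^*d\omega$. More generally, $C$ may be any finite Borel measure on $\Omega$, so finite tables of modes are included. We write $\langle w\rangle=\frac1{4\pi}\iint w\,d\mathbf n\,dC$.

The film has temperature $\Theta(t,y)$, heat capacity $c_f>0$ per unit area, and lateral conductance $d_f\ge0$. The reflection coefficient is a Borel function $\eta(\omega)\in[0,1]$, and $\alpha=1-\eta$ is the transmission coefficient. With zero initial data, the model is
$$
\begin{cases}
\partial_tu+v\,\mathbf n\cdot\nabla_xu=\dfrac{T-u}{\tau},\qquad T=\dfrac{\langle u/\tau\rangle}{\langle1/\tau\rangle}, & z>0,\\[2mm]
u(\mathbf n)=\alpha\,\Theta+\eta\,u(\mathbf n^*), & z=0,\ \mu>0,\\[1mm]
c_f\,\partial_t\Theta-d_f\,\Delta_y\Theta=\phi(t)\psi(y)-\langle v\mu u\rangle|_{z=0}.
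\end{cases}\tag{2.1}
$$
Here $\phi\psi$ is the absorbed laser power. The term $\alpha\Theta$ is the transmitted term of [8] for a film in local equilibrium. The reflected term makes $u=\Theta=\text{const}$ an equilibrium.

We call $(c_f,d_f,\Omega,C,v,\tau,\eta)$ a *sample*. We always assume
$$\int\Big(1+v+\frac1\tau\Big)dC<\infty,\qquad\int\alpha\,dC>0.\tag{H1}$$
The main theorem also assumes that, for some constants that need not be known,
$$0<v_0\le v\le v_1<\infty,\qquad\tau\ge\tau_0>0.\tag{H2}$$
Relaxation times and mean free paths may be arbitrarily large.

### 2.2. The measurement and the unknowns

Fix a time $t_*>0$ and a nonempty open set $U\subset\mathbb R^2$. The laser is known. Its spot is a Gaussian $\psi(y)=e^{-|y|^2/r_0^2}$, and its time profile $\phi\in L^2(0,\infty)$ does not vanish almost everywhere on $(0,t_*)$. The forward map is
$$\mathcal M:\ \text{sample}\ \longmapsto\ \Theta|_{(0,t_*)\times U}.$$

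Relabeling the modes does not change (2.1). The natural unknowns are therefore two measures on the $(v,\tau)$ quadrant:
$$\Gamma(E)=\int_{\{(v,\tau)\in E\}}dC,\qquad\Gamma_\alpha(E)=\int_{\{(v,\tau)\in E\}}\alpha\,dC.\tag{2.2}$$
We call $\Gamma$ the *substrate spectrum*. The density $d\Gamma_\alpha/d\Gamma$ is the mean transmission coefficient of the phonons with given speed and relaxation time.

**Remark 2.1.**

- The quantity sought in mean free path spectroscopy is $\ell\mapsto\frac13\int_{\{v\tau\le\ell\}}v^2\tau\,dC$. It depends only on $\Gamma$.
- Corollary 4.5 gives conditions under which (2.2) determines the coefficients as functions of $\omega$.
- The equation is linear, but $\mathcal M$ is nonlinear in $(\Gamma,\Gamma_\alpha)$.

## 3. The thermal admittance

We take the Laplace transform in $t$, with variable $s$, and the Fourier transform in $y$, with variable $\xi$. Put $\kappa=|\xi|$ and
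$$p=\frac1v,\qquad\lambda=\frac1{v\tau},\qquad k=\lambda+sp,\qquad d\nu=v\,dC.$$
We use the moments
$$m_j=\int\lambda^j\,d\nu,\qquad a_j=\int\alpha\lambda^j\,d\nu,\qquad a_*=\int\alpha\lambda p\,d\nu.$$
All are positive. Under (H1), $m_0,m_1,a_0,a_1$ are finite, and under (H2) all are finite. The norm and inner product of $L^2(0,\infty)$ are written $\|\cdot\|$ and $(\cdot,\cdot)$.

For $\operatorname{Re}k>0$, let $G(z)$, $z\in\mathbb R$, and $B(z)$, $z>0$, be the Fourier transforms in $y$ of
$$\frac{e^{-k|x|}}{4\pi|x|^2}\qquad\text{and}\qquad\frac{z\,e^{-k|x|}}{4\pi|x|^3}.$$
They are holomorphic in $k$, and taking absolute values gives
$$\|G\|_{L^1(\mathbb R)}\le\frac1{\operatorname{Re}k},\qquad|B(z)|\le\tfrac12e^{-z\operatorname{Re}k}.\tag{3.1}$$

For $k>0$ the two functions of $x$ equal
$$\int_k^\infty\frac{e^{-r|x|}}{4\pi|x|}\,dr\qquad\text{and}\qquad-k\,\partial_z\int_k^\infty\frac{e^{-r|x|}}{4\pi|x|}\frac{dr}{r^2}.$$
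The transform of $e^{-r|x|}/(4\pi|x|)$ is $e^{-w|z|}/(2w)$, where $w=\sqrt{r^2+\kappa^2}$. Hence
$$G(z)=\int_k^\infty\frac{e^{-w|z|}}{2w}\,dr,\qquad B(z)=\frac k2\int_k^\infty e^{-wz}\,\frac{dr}{r^2}.\tag{3.2}$$
Substituting $r=k/\mu$ and writing $\gamma=\sqrt{k^2+\kappa^2\mu^2}$, we also have
$$G(z)=\int_0^1\frac{k}{2\gamma\mu}\,e^{-\gamma|z|/\mu}\,d\mu,\qquad B(z)=\frac12\int_0^1e^{-\gamma z/\mu}\,d\mu.\tag{3.3}$$

Let $\mathsf K$ be the operator on $L^2(0,\infty)$ with kernel $G(z-z')+\eta G(z+z')$, and set
$$\mathsf A=m_1-\int\lambda^2\mathsf K\,d\nu,\qquad\mathsf b=\int\alpha\lambda B\,d\nu.\tag{3.4}$$
We first compute the response of the substrate to a unit film temperature.

**Lemma 3.1.** *Let $\operatorname{Re}s>0$. The problem*
$$(k+i\xi\cdot\mathbf n')u+\mu\,\partial_zu=\lambda T,\qquad T=\frac{\langle u/\tau\rangle}{\langle1/\tau\rangle},\qquad u(0,\mathbf n)=\alpha+\eta\,u(0,\mathbf n^*)\quad(\mu>0)$$
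*has exactly one solution with $\int_0^\infty\langle(1+1/\tau)|u|^2\rangle\,dz<\infty$. Its flux $\langle v\mu u\rangle|_{z=0}$ equals*
$$Y(s,\kappa)=\frac{a_0}4-\int_0^\infty\mathsf b\,(\mathsf A^{-1}\mathsf b)\,dz.\tag{3.5}$$
*The function $Y$ is holomorphic in $s$ and continuous in $\kappa$. The quantities $\|\mathsf A^{-1}\|$, $\|\mathsf b\|$, $|Y|$ and the norm of $u$ are bounded uniformly in $\operatorname{Re}s\ge1$, $\kappa\ge0$ and $\eta$.*

*Proof.* Given $T\in L^2(0,\infty)$, let $T_\eta(z)=T(z)$ for $z>0$ and $T_\eta(z)=\eta T(-z)$ for $z<0$. Along characteristics, the only square integrable solution of the differential equation and the boundary condition is
$$u(z,\mathbf n)=\mathbf 1_{\mu>0}\,\alpha\,e^{-(k+i\xi\cdot\mathbf n')z/\mu}+\lambda\int_0^\infty e^{-(k+i\xi\cdot\mathbf n')r}\,T_\eta(z-r\mu)\,dr.\tag{3.6}$$
It satisfies $\|u(\cdot,\mathbf n,\omega)\|\le(2\operatorname{Re}k)^{-1/2}+\sqrt2\,\|T\|$, so it lies in the stated space by (H1).

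Average (3.6) over directions. In the first term use $y=z\mathbf n'/\mu$, for which $d\mathbf n=z|x|^{-3}dy$. In the second use $x=r\mathbf n$. This gives
$$\frac1{4\pi}\int u\,d\mathbf n=\alpha B+\lambda\mathsf KT,\qquad\frac1{4\pi}\int_{\mu>0}\mu\,u(0,\mathbf n^*)\,d\mathbf n=\lambda\int_0^\infty BT\,dz.$$
Since $dC/\tau=\lambda\,d\nu$, the condition on $T$ becomes $\mathsf AT=\mathsf b$.

By (3.1) and the Schur test, $\|\mathsf K\|\le1/\operatorname{Re}k$. Since $\operatorname{Re}k>\lambda$, the operator $\mathsf A$ is invertible, and
$$\|\mathsf A^{-1}\|\le\Big(\int\lambda\Big(1-\frac\lambda{\operatorname{Re}k}\Big)d\nu\Big)^{-1},\qquad\|\mathsf b\|\le\int\lambda^{1/2}d\nu\le\sqrt{m_0m_1}.$$
This proves existence, uniqueness and the bounds on $\mathsf A^{-1}$, $\mathsf b$ and $u$.

For $\mu>0$ the boundary condition gives $u(0,\mathbf n)-u(0,\mathbf n^*)=\alpha(1-u(0,\mathbf n^*))$. Integrating against $\mu\,d\mathbf n\,d\nu/4\pi$ yields (3.5), and with it the bound on $Y$. Holomorphy and continuity follow by dominated convergence. ∎

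We call $Y$ the *thermal admittance*. We understand (2.1) through its transform, in the class of solutions that are square integrable after multiplication by some $e^{-s_0t}$, with the weight $1+1/\tau$ for $u$. By Lemma 3.1 the system reduces to
$$\hat\Theta(s,\xi)=\hat\phi(s)\hat\psi(\xi)Z(s,|\xi|),\qquad Z=\frac1{c_fs+d_f\kappa^2+Y}.\tag{3.7}$$
Since $Y$ is bounded, $|Z|\le2/(c_f|s|)$ on a half-plane $\operatorname{Re}s\ge s_0$ that does not depend on $\kappa$. The Paley–Wiener and Plancherel theorems then give a unique solution of (2.1) in this class.

**Proposition 3.2.** *The restriction of $\Theta$ to $(0,\infty)\times U$ determines $c_f$, $d_f$ and $Y$. Among samples that satisfy (H2), the restriction to $(0,t_*)\times U$ is enough.*

*Proof.* The function $Z(\cdot,\kappa)$ is the Laplace transform of a function $\zeta_\kappa$, and $e^{-s_0t}\zeta_\kappa$ is bounded in $L^2(0,\infty)$ uniformly in $\kappa$. The Fourier transform of $\Theta$ in $y$ is $\hat\psi(\xi)(\phi*\zeta_{|\xi|})(t)$. On bounded time intervals it is dominated by a Gaussian in $\xi$. So $\Theta$ is continuous, and it is real analytic in $y$. We may therefore replace $U$ by $\mathbb R^2$.

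Consider two samples with the same data, and mark the second by a tilde. If the data agree for all times, (3.7) gives $Z=\tilde Z$. Then $(c_f-\tilde c_f)s+(d_f-\tilde d_f)\kappa^2=\tilde Y-Y$ is bounded for large $\operatorname{Re}s$ and all $\kappa$, so both sides vanish. By holomorphy $Y=\tilde Y$ for $\operatorname{Re}s>0$.

Now assume (H2) and fix $\kappa$. We claim that $Y(\cdot,\kappa)$ is holomorphic at $s=\infty$. For $s=1/\varepsilon>0$, rescale $z$ by $\varepsilon$ in (3.5):
$$Y=\frac{a_0}4-\varepsilon\int_0^\infty\mathsf b_\varepsilon\Big(m_1-\varepsilon\int\lambda^2\mathsf K_\varepsilon\,d\nu\Big)^{-1}\mathsf b_\varepsilon\,dz.$$
Here $\mathsf K_\varepsilon$ and $\mathsf b_\varepsilon$ are built from (3.3) with $(k,\kappa)$ replaced by $(p+\varepsilon\lambda,\varepsilon\kappa)$. By (H2) there is a complex disc around $\varepsilon=0$, independent of $\omega$ and $\mu$, on which the corresponding $\gamma$ is holomorphic and $|\gamma-p|\le p/2$. On this disc (3.3) defines uniformly bounded holomorphic functions with values in $L^1(\mathbb R)$ and $L^2(0,\infty)$. The claim follows.

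Thus $Z=\sum_{n\ge0}Z_ns^{-n-1}$ for large $s$, and $\zeta_\kappa(t)=\sum Z_nt^n/n!$ is entire. Equality of the data gives $\phi*(\zeta_\kappa-\tilde\zeta_\kappa)=0$ on $(0,t_*)$ for almost every $\kappa$.

Titchmarsh's theorem [16] states that if the convolution of two integrable functions vanishes on $(0,t_*)$, then they vanish almost everywhere on intervals $(0,t_1)$ and $(0,t_2)$ with $t_1+t_2\ge t_*$. For $\phi$ we have $t_1<t_*$. So the entire function $\zeta_\kappa-\tilde\zeta_\kappa$ vanishes on an interval, hence everywhere. By continuity in $\kappa$ we get $Z=\tilde Z$, and we conclude as before. ∎

We next express $Y$ through two operators that do not depend on the sample. Let $\Delta_N$ and $\Delta_D$ be the Neumann and Dirichlet Laplacians on $(0,\infty)$, and put
$$N=(1-\Delta_N)^{-1/2},\qquad D=(1-\Delta_D)^{-1/2},\qquad\chi(z)=e^{-z},\qquad f=D\chi.$$
Both operators are self-adjoint and injective, with spectrum $[0,1]$.

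**Lemma 3.3.** *The operators $N$, $D$ and $N-D$ have strictly positive kernels. In particular $f>0$. Moreover,*
$$N^2=D^2+(\cdot,\chi)\chi,\qquad(\chi,F(D)\chi)=\frac2\pi\int_0^1F(t)\sqrt{1-t^2}\,dt\tag{3.8}$$
*for every bounded real Borel function $F$.*

*Proof.* The resolvents $(w^2-\Delta_N)^{-1}$ and $(w^2-\Delta_D)^{-1}$ have the kernels
$$\frac{e^{-w|z-z'|}\pm e^{-w(z+z')}}{2w}.\tag{3.9}$$
Positivity follows from $N=\frac2\pi\int_0^\infty(1+r^2-\Delta_N)^{-1}dr$ and the same formula for $D$. Taking $w=1$ in (3.9) gives the first identity. The sine transform turns $\chi$ into $\sqrt{2/\pi}\,\rho/(1+\rho^2)$, and $D$ into multiplication by $t=(1+\rho^2)^{-1/2}$. Changing variables from $\rho$ to $t$ gives the second. ∎

Let $h(r)=r(\frac\pi2-\arctan r)$. This function is holomorphic for $|\operatorname{Im}r|<1$. On $[0,\infty)$ it is Lipschitz and satisfies $0\le h<1$. Also
$$h(-r)=h(r)-\pi r,\qquad h(r)=\frac\pi2r+\sum_{j\ge1}c_jr^{2j}\quad(|r|<1),\qquad c_j=\frac{(-1)^j}{2j-1}.\tag{3.10}$$

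**Proposition 3.4.** *For $s>0$ and $\delta>0$,*
$$4Y(s,1/\delta)=a_0-\delta\,W(s,\delta),\qquad W=(b,A^{-1}b),\tag{3.11}$$
*where*
$$
\begin{aligned}
A(s,\delta)&=m_1-\int\frac{\lambda^2}k\Big[\Big(1-\frac\alpha2\Big)h(\delta kN)+\frac\alpha2\,h(\delta kD)\Big]d\nu,\\
b(s,\delta)&=\int\alpha\lambda\,\big(1-h(\delta kD)\big)\chi\,d\nu.
\end{aligned}\tag{3.12}
$$

*Proof.* By (3.2) and (3.9),
$$\mathsf K=\int_k^\infty\Big[\frac{1+\eta}2(w^2-\Delta_N)^{-1}+\frac{1-\eta}2(w^2-\Delta_D)^{-1}\Big]dr.$$
Since $e^{-\kappa z}-e^{-wz}=r^2(w^2-\Delta_D)^{-1}e^{-\kappa z}$, we also have
$$2B=\Big(1-k\int_k^\infty(w^2-\Delta_D)^{-1}dr\Big)e^{-\kappa z}.$$
Rescale $z$ by $\delta=1/\kappa$. Then $e^{-\kappa z}$ becomes $\chi$, and $w^2-\Delta_N$ becomes $r^2+(\delta N)^{-2}$, and likewise for $D$. Because
$$\int_k^\infty\frac{dr}{r^2+\rho^{-2}}=\frac{h(k\rho)}k\qquad(\rho>0),$$
the operator $\mathsf A$ becomes $A$, and $\mathsf b$ becomes $b/2$. The integral in (3.5) acquires a factor $\delta$. ∎

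## 4. Uniqueness and the minimization problem

We can now state the main result.

**Theorem 4.1.** *Consider two samples that satisfy (H1) and (H2).*

1. *Let $S_1,S_2\subset(0,\infty)$ each have an accumulation point in $(0,\infty)$. If $Y=\tilde Y$ on $S_1\times S_2$, then $\Gamma=\tilde\Gamma$ and $\Gamma_\alpha=\tilde\Gamma_\alpha$.*
2. *The film temperatures agree on $(0,t_*)\times U$ if and only if*
$$c_f=\tilde c_f,\qquad d_f=\tilde d_f,\qquad\Gamma=\tilde\Gamma,\qquad\Gamma_\alpha=\tilde\Gamma_\alpha.$$

The first part does not involve the film equation, so it applies to any transducer model from which $Y$ can be computed. The proof rests on two propositions. Proposition 4.3 recovers five low moments, and Proposition 4.4 recovers enough higher ones to determine the measures. We assume (H2) throughout this section.

### 4.1. Negative wavelengths and the low moments

Formulas (3.12) make sense for every real $\delta$, although only $\delta>0$ is measured.

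**Lemma 4.2.** *For each $s>0$, the function $W(s,\cdot)$ is real analytic on $\mathbb R$. The values of $Y$ on $S_1\times S_2$ determine $W$ on $(0,\infty)\times\mathbb R$.*

*Proof.* By (H2), $k$ is bounded for fixed $s$. So $A$ and $b$ are holomorphic in the strip $|\operatorname{Im}\delta|<1/\sup k$. Since $h\le1$ on $\mathbb R$, for every real $\delta$ we have
$$A\ge\int\Big(\lambda-\frac{\lambda^2}k\Big)d\nu>0.$$
Hence $W$ is real analytic.

By (3.11) and the identity theorem, the data determine $Y$ on $S_1\times(0,\infty)$. Holomorphy in $s$ extends this to $(0,\infty)^2$. For each $s>0$ the analytic function $a_0-\delta W(s,\delta)$ is then known on all of $\mathbb R$. Its value at $\delta=0$ is $a_0$, so $W$ is known. ∎

Define
$$M=\Big(m_2-\frac{a_2}2\Big)N+\frac{a_2}2D,\qquad M_0=\frac M{m_1}.$$
Since $a_2\le m_2$, these are nonnegative self-adjoint operators with positive kernels. By (3.10),
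$$A=m_1-\frac\pi2\delta M+O(\delta^2),\qquad b=a_1\chi-\frac\pi2\delta\,(a_2+sa_*)f+O(\delta^2).\tag{4.1}$$

**Proposition 4.3.** *The function $W$ on $(0,\infty)\times\mathbb R$ determines $m_1,m_2,a_1,a_2$ and $a_*$.*

*Proof.* Let $r>0$. The reflection formula in (3.10) gives the exact identities
$$A(s,-r)=A(s,r)+\pi rM,\qquad b(s,-r)=b(s,r)+\pi r\,(a_2+sa_*)f.$$
As $s\to\infty$, we have $\|A(s,r)-m_1\|\le\int\lambda^2k^{-1}d\nu\to0$, while $\|b(s,r)\|\le a_1\|\chi\|$. Therefore
$$\lim_{s\to\infty}\frac{W(s,-r)}{(\pi rs)^2}=\frac{a_*^2}{m_1}\big(f,(1+\pi rM_0)^{-1}f\big).\tag{4.2}$$
Letting $r\to0$ gives $a_*^2/m_1>0$. Expanding in powers of $r$ then gives $(f,M_0^nf)$ for every $n$.

We claim that
$$\varrho:=\limsup_{n\to\infty}\,(f,M_0^nf)^{1/n}=\|M_0\|=\frac{m_2}{m_1}.\tag{4.3}$$
Clearly $\varrho\le\|M_0\|\le m_2/m_1$.

Suppose that $|\varphi|\le cf$ for some constant $c$. Positivity of the kernel gives $(\varphi,M_0^n\varphi)\le c^2(f,M_0^nf)$. So the spectral measure of $\varphi$ is supported in $[0,\varrho]$. Such $\varphi$ are dense because $f>0$, and hence $\|M_0\|\le\varrho$.

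Next take a unit vector $\varphi\in C_c^\infty(0,\infty)$. By Jensen's inequality, both $(\varphi,N\varphi)$ and $(\varphi,D\varphi)$ are at least $(1+\|\varphi'\|^2)^{-1/2}$. Dilating $\varphi$ makes this tend to $1$. Thus $\|M\|\ge m_2$, which proves (4.3).

We now know $m_2/m_1$. In the identity
$$(f,M_0f)=\frac{m_2}{m_1}(f,Nf)-\frac{a_2}{2m_1}\big(f,(N-D)f\big),$$
the last inner product is positive by Lemma 3.3. This determines $a_2/m_1$, and hence the operator $M_0$.

Finally we return to $\delta=0$. By (4.1),
$$W(s,0)=\frac{a_1^2}{2m_1},\qquad\partial_\delta W(s,0)=\frac\pi2\frac{a_1^2}{m_1}(\chi,M_0\chi)-\pi\,\frac{a_1(a_2+sa_*)}{m_1}(\chi,f).\tag{4.4}$$
The first formula gives $a_1^2/m_1$. The second, as $s\to0$, then gives $a_1a_2/m_1$. Dividing by the known positive number $a_2/m_1$ gives $a_1$. We obtain $m_1$ from $a_1^2/m_1$, and then $m_2$, $a_2$ and $a_*$. ∎

### 4.2. Separating the interface from the bulk

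For $j\ge1$ define the polynomials in $s$
$$P_j=\int\alpha\lambda\,k^{2j}\,d\nu,\qquad Q_j=\int\lambda^2k^{2j-1}\,d\nu,\qquad R_j=\int\alpha\lambda^2k^{2j-1}\,d\nu.$$
The first describes the transmitted phonons and the second the bulk. The third is not a new unknown, because $\lambda=k-sp$ implies
$$R_j=P_j-\frac s{2j}\,\partial_sP_j.\tag{4.5}$$

For fixed $s$ and small $\delta$, the full expansions are
$$
\begin{aligned}
A&=m_1-\frac\pi2\delta M-\sum_{j\ge1}c_j\delta^{2j}\Big[\Big(Q_j-\frac{R_j}2\Big)N^{2j}+\frac{R_j}2D^{2j}\Big],\\
b&=a_1\chi-\frac\pi2\delta\,(a_2+sa_*)f-\sum_{j\ge1}c_j\delta^{2j}P_j\,D^{2j}\chi.
\end{aligned}\tag{4.6}
$$
Neither series has an odd term after the linear one. The coefficients of $\delta^{2j}$ and $\delta^{2j+1}$ in $W$ therefore give two equations for $(P_j,Q_j)$.

**Proposition 4.4.** *If $W=\tilde W$ on $(0,\infty)\times\mathbb R$, then $P_j=\tilde P_j$ and $Q_j=\tilde Q_j$ for all $j\ge1$.*

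*Proof.* The five low moments agree by Proposition 4.3. Fix $j\ge1$ and suppose that the claim holds for all smaller indices. Put $P=P_j-\tilde P_j$, $Q=Q_j-\tilde Q_j$, $R=R_j-\tilde R_j$, and
$$V=\Big(Q-\frac R2\Big)N^{2j}+\frac R2D^{2j}.$$
By (4.5) and (4.6),
$$A-\tilde A=-c_j\delta^{2j}V+O(\delta^{2j+2}),\qquad b-\tilde b=-c_j\delta^{2j}P\,D^{2j}\chi+O(\delta^{2j+2}).$$

Let $X=A^{-1}b$ and $\tilde X=\tilde A^{-1}\tilde b$. By (4.1), both have the expansion
$$\bar\alpha\chi+\delta\,(X_1-\ell sf)+O(\delta^2),$$
where
$$\bar\alpha=\frac{a_1}{m_1}\in(0,1],\qquad\ell=\frac{\pi a_*}{2m_1}>0,\qquad X_1=\frac\pi{2m_1}(\bar\alpha M\chi-a_2f).$$
None of these three depends on $s$.

Since $A$ and $\tilde A$ are self-adjoint,
$$0=W-\tilde W=(b-\tilde b,\,X+\tilde X)-\big(\tilde X,(A-\tilde A)X\big).$$
The coefficients of $\delta^{2j}$ and $\delta^{2j+1}$ give
$$\big(\chi,\ 2PD^{2j}\chi-\bar\alpha V\chi\big)=0,\qquad\big(X_1-\ell sf,\ PD^{2j}\chi-\bar\alpha V\chi\big)=0.\tag{4.7}$$
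These hold for all $s>0$, so they are polynomial identities.

Suppose that $(P,Q)\ne(0,0)$. Let $n\le2j$ be the larger of the two degrees, and let $P_*,Q_*,R_*$ be the coefficients of $s^n$. By (4.5), $R$ has degree at most $n$ and $R_*=(1-\frac n{2j})P_*$. Set
$$\beta=\frac{\bar\alpha}2\Big(1-\frac n{2j}\Big)\in\Big[0,\frac12\Big],\qquad V_*=\bar\alpha\Big(Q_*-\frac{R_*}2\Big),$$
and
$$x_0=(\chi,D^{2j}\chi),\quad x_1=(f,D^{2j}\chi),\quad y_0=(\chi,N^{2j}\chi),\quad y_1=(f,N^{2j}\chi).$$
Take the coefficient of $s^n$ in the first identity of (4.7), and that of $s^{n+1}$ in the second:
$$(2-\beta)\,x_0P_*=y_0V_*,\qquad(1-\beta)\,x_1P_*=y_1V_*.\tag{4.8}$$

We have $0<x_1<x_0$ by (3.8), and $y_1>y_0/2>0$ by Lemma A.1. Hence
$$(2-\beta)x_0y_1-(1-\beta)x_1y_0>\Big(\frac{2-\beta}2-(1-\beta)\Big)x_0y_0=\frac\beta2\,x_0y_0\ge0.$$
So (4.8) forces $P_*=V_*=0$. Then $R_*=0$ and $Q_*=0$, which contradicts the choice of $n$. ∎

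*Proof of Theorem 4.1.* Under the hypothesis of the first part, Lemma 4.2 and the two propositions show that $a_1$ and all the polynomials $P_j,Q_j$ agree. Expanding $k=\lambda+sp$, we find that the two samples share the moments
$$\int\lambda^ip^l\,\alpha\lambda\,d\nu\qquad\text{and}\qquad\int\lambda^ip^l\,\lambda^2p\,d\nu,\qquad i,l\ge0,\quad i+l\text{ even}.$$

By (H2), the points $(\lambda,p)$ of both samples lie in a compact subset of $[0,\infty)^2$. The monomials of even total degree span an algebra that contains the constants and separates the points of this set. By the Stone–Weierstrass theorem, the images of $\alpha\lambda\,d\nu$ and of $\lambda^2p\,d\nu$ under $(\lambda,p)$ are the same for both samples.

These images are carried by the open quadrant. So we may divide by the weights and obtain the images of $\alpha\,dC=\alpha p\,d\nu$ and $dC=p\,d\nu$. Since $(v,\tau)=(1/p,\,p/\lambda)$, the first part follows.

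In the second part, the "only if" direction follows from Proposition 3.2 and the first part. Conversely, $a_0$, $\mathsf A$ and $\mathsf b$ are sums of integrals of functions of $(v,\tau)$ against $\Gamma$ and $\Gamma_\alpha$. So these two measures determine $Y$, and together with $c_f,d_f$ they determine $\Theta$ by (3.7). ∎

The proof is constructive for exact data, and we collect its steps in Algorithm 4.1. It uses analytic continuation and is not proposed as a numerical method.

> **Algorithm 4.1.** Reconstruction from exact data.
>
> **Data:** $\phi$, $\psi$, and $\Theta$ on $(0,t_*)\times U$.
>
> **Outcome:** $c_f$, $d_f$, $\Gamma$ and $\Gamma_\alpha$.
>
> Step I: obtain $c_f$, $d_f$ and $Y$ as in Proposition 3.2.
>
> Step II: continue (3.11) to obtain $W$ for all real $\delta$.
>
> Step III: read off $m_1,m_2,a_1,a_2,a_*$ from (4.2)–(4.4).
>
> Step IV: for $j=1,2,\dots$, solve the linear equations for $(P_j,Q_j)$ given by the coefficients of $\delta^{2j}$ and $\delta^{2j+1}$ in $W$.
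>
> Step V: recover the two measures from their moments.

We now return from measures to functions of frequency.

**Corollary 4.5.** *Let two samples satisfy (H1) and (H2), have the same $(\Omega,C)$, and give the same temperature on $(0,t_*)\times U$. Suppose that one of the following holds:*

1. *$v=\tilde v$, and this function is injective;*
2. *$\tau$ and $\tilde\tau$ are strictly decreasing;*
3. *$(v,\tau)=(\tilde v,\tilde\tau)$, and this pair is injective.*

*Then $v=\tilde v$, $\tau=\tilde\tau$ and $\eta=\tilde\eta$ almost everywhere with respect to $C$.*

*Proof.* In the second case, the sets $\{\tau>t\}$ and $\{\tilde\tau>t\}$ are nested. They have equal measure by Theorem 4.1, so they differ by a null set. Taking rational $t$ gives $\tau=\tilde\tau$ almost everywhere.

In each case the samples therefore share an injective Borel map, namely $v$, $\tau$ or $(v,\tau)$. Such a map sends Borel sets to Borel sets, so every Borel set $E\subset\Omega$ is the preimage of a Borel set. By Theorem 4.1, the integrals of $v$, $1/\tau$ and $\alpha$ over every such $E$ agree. ∎

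### 4.3. Convergence for finitely many noisy data

Uniqueness justifies a least squares formulation like that of [8], now with both spectra unknown. Fix a compact rectangle $\mathcal R\subset(0,\infty)^2$ and a constant $\Lambda>1$. Let $\mathcal K$ be the set of pairs $\Sigma=(\Gamma,\Gamma_\alpha)$ of measures on $\mathcal R$ with
$$0\le\Gamma_\alpha\le\Gamma,\qquad\Gamma(\mathcal R)\le\Lambda,\qquad\Gamma_\alpha(\mathcal R)\ge1/\Lambda.$$
This set is compact for weak convergence. Let $\operatorname{dist}$ be a metric for that topology. Each $\Sigma\in\mathcal K$ comes from a sample satisfying (H1) and (H2): label the points of $\mathcal R$ by a Borel subset of $\mathbb R$, and take $\alpha=d\Gamma_\alpha/d\Gamma$.

Let $(s_i)$ and $(\kappa_j)$ each be a sequence of distinct points in a compact subinterval of $(0,\infty)$. Given measured admittances $d_{ij}$, define
$$L(\Sigma)=\frac1{IJ}\sum_{i\le I,\ j\le J}\big|Y_\Sigma(s_i,\kappa_j)-d_{ij}\big|^2.$$

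**Theorem 4.6.** *For every $\rho>0$ there are $I$, $J$ and $\varepsilon>0$ with the following property. If $\Sigma_*\in\mathcal K$ and $|d_{ij}-Y_{\Sigma_*}(s_i,\kappa_j)|\le\varepsilon$ for all $i\le I$ and $j\le J$, then $L$ attains its minimum on $\mathcal K$, and every global minimizer $\Sigma$ satisfies $\operatorname{dist}(\Sigma,\Sigma_*)<\rho$.*

*Proof.* In (3.12), the integrands against $\Gamma$ and $\Gamma_\alpha$ are norm-continuous functions on $\mathcal R$. By a partition of unity, they are uniform limits of finite sums of fixed operators or vectors with continuous scalar coefficients. So $A$, $b$ and $Y_\Sigma(s_i,\kappa_j)$ are continuous on $\mathcal K$, and minimizers exist.

The pairs $(\Sigma,\Sigma')$ at distance at least $\rho$ form a compact set, which we may assume nonempty. By Theorem 4.1 it is covered by the open sets $\{Y_\Sigma(s_i,\kappa_j)\ne Y_{\Sigma'}(s_i,\kappa_j)\}$. Choose $I,J$ so that the sets with $i\le I$ and $j\le J$ cover it.

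On this compact set, the root mean square of the $IJ$ differences has a positive minimum, which we call $3\varepsilon$. A minimizer satisfies $L(\Sigma)\le L(\Sigma_*)\le\varepsilon^2$. The root mean square difference for $(\Sigma,\Sigma_*)$ is then at most $2\varepsilon$, so their distance is less than $\rho$. ∎

The theorem concerns global minimizers. It does not assert that a descent method finds one.

## 5. Examples

### 5.1. Inverse example I: a known substrate

The coefficients $v=\omega$ and $\tau=1/\omega$ of [8] satisfy (H2) on the frequency interval used in the computations there, but not on $(0,\infty)$. When the substrate is known we can do without (H2), and the reconstruction is explicit.

**Theorem 5.1.** *Assume only (H1). Let $C$, $v$ and $\tau$ be known, with $v$ injective. Then $\Theta$ on $(0,\infty)\times U$ determines $\eta$ almost everywhere with respect to $C$. More precisely, for $r,w>0$ define*
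$$H(w)=\int_{\{v>w\}}\frac\alpha{v\tau}\,dC,\qquad\Phi(r)=\int_0^\infty\frac{w^2H(w)}{r^2+w^2}\,dw.$$
*Then $a_0=4\lim_{\kappa\to\infty}Y(r\kappa,\kappa)$, the limit $E(r)=\lim_{\kappa\to\infty}\kappa\big(a_0-4Y(r\kappa,\kappa)\big)$ exists, and*
$$\Phi(r)^2=m_1\frac d{dr}\Big(\frac1r\frac d{dr}\int_0^r\frac{t^3E(t)}{\sqrt{r^2-t^2}}\,dt\Big).\tag{5.1}$$

*Proof.* Since $1-h(r/v)=\frac1v\int_0^v\frac{w^2}{r^2+w^2}\,dw$, Fubini's theorem gives
$$\Phi(r)=\int\alpha\lambda\,\big(1-h(rp)\big)\,d\nu.$$
Take $s=r/\delta$ in (3.12) and let $\delta\downarrow0$. Then $\delta k\to rp$ and $\lambda^2/k\to0$, with $\lambda^2/k\le\lambda$. By dominated convergence, $A\to m_1$ and $b\to\Phi(rD)\chi$ in norm. Formulas (3.11) and (3.8) give both limits, and
$$E(r)=\frac{\|\Phi(rD)\chi\|^2}{m_1}=\frac2{\pi m_1r^2}\int_0^r\Phi(w)^2\sqrt{r^2-w^2}\,dw.$$

Using $\int_w^rt\sqrt{\frac{t^2-w^2}{r^2-t^2}}\,dt=\frac\pi4(r^2-w^2)$, we obtain
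$$\int_0^r\frac{t^3E(t)}{\sqrt{r^2-t^2}}\,dt=\frac1{2m_1}\int_0^r\Phi(w)^2(r^2-w^2)\,dw.$$
Differentiating gives (5.1).

By Proposition 3.2 the data determine $Y$, and hence the positive function $\Phi$. This function is a Stieltjes transform in the variable $r^2$. So at every continuity point of the monotone, right-continuous function $H$,
$$H(w)=-\frac2{\pi w}\lim_{\varepsilon\downarrow0}\operatorname{Im}\Phi\big(\sqrt{-w^2+i\varepsilon}\,\big).$$
Thus the image of $\alpha\,dC/(v\tau)$ under $v$ is known. Since $v$ is injective, so is $\alpha$. ∎

For the untruncated coefficients of [8], $H(w)=\int_w^\infty\alpha g^*\,d\omega$. Hence $\eta=1+H'/g^*$ almost everywhere.

### 5.2. Inverse example II: plane-symmetric heating

Theorem 4.1 needs a laser spot of finite size. Under plane-symmetric heating only $Y(s,0)$ is observed. Replace $(C,v)$ by $(C/a,\,av)$ for some $a>0$, and keep $\tau$ and $\eta$.

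If $u(z)$ solves the problem of Lemma 3.1 with $\xi=0$, then $u(z/a)$ solves the new problem and has the same flux. So $Y(s,0)$ is unchanged, while all mean free paths and the thermal conductivity are multiplied by $a$.

### 5.3. Inverse example III: instability

Uniqueness cannot be improved to a Hölder estimate in the generality of Theorem 4.1, even for a known substrate and smooth $\eta$. Take $\Omega=[1,2]$, $dC=d\omega$, $v=1$ and $\tau=1/\omega$, and fix the film. Let $\Theta$ be the temperature for $\eta=1/2$.

**Proposition 5.2.** *For every integer $m\ge1$ there are coefficients $\eta_n$, bounded in $C^m[1,2]$ and with values in $[\frac14,\frac34]$, such that*
$$\big\|\eta_n-\tfrac12\big\|_\infty=\tfrac14n^{-2m},\qquad\sup_{(0,t_*)\times\mathbb R^2}|\Theta_n-\Theta|=O(2^{-n}).$$

*Proof.* Let $\mathcal L_n$ be the Legendre polynomial of degree $n\ge1$ on $[1,2]$, with maximum modulus $1$. Put $\eta_n=\frac12+\frac14n^{-2m}\mathcal L_n$. Markov's inequality gives the $C^m$ bound.

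By (3.4), the changes in $\mathsf A$ and $\mathsf b$ have the form $\int_1^2(\eta_n-\frac12)F(\omega)\,d\omega$, with $F$ operator-valued or vector-valued. Here $k=s+\omega$. By (3.1), $F$ is holomorphic and bounded on the disc $|\omega-\frac32|\le1$, uniformly in $\operatorname{Re}s\ge1$ and $\kappa\ge0$.

The Taylor polynomial of $F$ of degree $n-1$ at $\frac32$ is orthogonal to $\mathcal L_n$, and the remainder is $O(2^{-n})$ on $[1,2]$. Lemma 3.1 now gives $Y_n-Y=O(2^{-n})$ uniformly. So $Z_n-Z=O(2^{-n}|s|^{-2})$ on a fixed line $\operatorname{Re}s=s_0$. Inverting (3.7) completes the proof. ∎

On a $C^m$-bounded class containing this sequence, a modulus of continuity for $\eta$ in the supremum norm can therefore be no better than $|\log\varepsilon|^{-2m}$.

## Appendix A. An inequality for the Neumann and Dirichlet operators

The following bound is what makes the system (4.8) nonsingular at every order.

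**Lemma A.1.** *For every $j\ge1$, we have $(f,N^{2j}\chi)>\frac12(\chi,N^{2j}\chi)>0$.*

*Proof.* Put $e_0=1$ and $e_n=(\chi,N^{2n-2}\chi)$ for $n\ge1$. Since $N$ is an injective nonnegative contraction,
$$1=e_0\ge e_1=\tfrac12\ge e_2\ge\dots>0.$$
By (3.8), $N^{2j}\chi=D^2N^{2j-2}\chi+e_j\chi$. Induction gives $N^{2j}\chi=\sum_{i=0}^je_{j-i}D^{2i}\chi$. Therefore
$$\big(f-\tfrac12\chi,\,N^{2j}\chi\big)=\sum_{i=0}^je_{j-i}\,\ell_i,\qquad\ell_i=\frac2\pi\int_0^1\Big(t-\frac12\Big)t^{2i}\sqrt{1-t^2}\,dt.$$

Direct integration gives
$$\ell_0=\frac2{3\pi}-\frac14,\qquad\ell_1=\frac4{15\pi}-\frac1{16}>0,\qquad\ell_2=\frac{16}{105\pi}-\frac1{32}.$$
Because $(t-\frac12)(t^2-\frac14)\ge0$ on $[0,1]$, we have $\ell_{i+1}\ge\ell_i/4$. So $\ell_i>0$ for all $i\ge1$.

For $j=1$ the sum is
$$\tfrac12\ell_0+\ell_1=\frac3{5\pi}-\frac3{16}.$$
For $j\ge2$, since $e_{j-i}\ge e_j$, the sum is at least
$$e_j(\ell_0+\ell_1+\ell_2)=e_j\Big(\frac{38}{35\pi}-\frac{11}{32}\Big).$$
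Both numbers are positive because $\pi<22/7$. ∎
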